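\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}{Property}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\title{How Short is the Proof of the Spectral Limitation\\ of Transformers for Graphs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bastos et al.\ (2022) showed that an attention map can equal a spectral graph filter only if the response of the filter is $1$ at frequency zero and has magnitude at most $1$ at every frequency. We obtain both conclusions from one step: adding up the coordinates of the left eigenvector equation, with and without absolute values. The only tool is the triangle inequality. The proof covers connected and disconnected graphs, and both the combinatorial and the normalized Laplacian. We also give a short derivation of the accompanying error bounds. One of them, the upper bound over stochastic matrices, is false as stated. We give a counterexample on every graph with at least two nodes, together with a corrected statement.
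\end{abstract}

\section{Introduction}
A spectral graph neural network (GNN) processes a signal by rescaling its components along the eigenvectors of the graph Laplacian \citep{shuman}. A transformer head replaces the value at each node by a weighted average over all nodes \citep{vaswani}. Both operations multiply the signal by a matrix, so one can ask when the two matrices agree. The main theorem of \citet[Theorem 4.1]{bastos} says that they agree only for filters that preserve the zero frequency and amplify no frequency. In particular, an attention map is never a high-pass filter. Their Theorem 4.2 adds bounds on the approximation error, and the two results motivate their FeTA architecture.

\textbf{Motivation:} The original proof passes through a matrix optimization problem, Gershgorin's theorem, and an expansion of the constant vector in the Laplacian eigenbasis. Related results on attention use Perron--Frobenius theory. We ask how much of this the theorem needs.

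\textbf{Contributions:} It is enough to observe that, acting on row vectors, an attention map preserves the sum of the entries and cannot increase the sum of their absolute values. Our results are the following.
\begin{itemize}
\item We prove the main theorem at full strength from one displayed inequality, with no auxiliary lemma and no case distinction. The same inequality handles the normalized Laplacian, which \citet{bastos} use in their definitions but not in their proof.
\item We derive the valid error bounds without optimality conditions, and we refute and correct the remaining one.
\item We determine the graphs on which zero error is reached with finite attention scores.
\end{itemize}

Section \ref{related} reviews earlier proofs and Section \ref{prelims} fixes the setting. Section \ref{theory} states the results and compares the arguments. Section \ref{conclusion} lists further questions, and Appendix \ref{appendix} contains all proofs.

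\section{Related Work}\label{related}
\textbf{Transformers as Graph Filters:} The closest work is \citet{bastos}. Our numbering and comments refer to its arXiv version; we have not compared the journal text. We know of no later proof of its main theorem. \citet{wang} prove a related asymptotic statement: repeated application of a softmax matrix suppresses the non-constant part of a signal. They use the Perron--Frobenius theorem, which \citet{wi} combine with the Jordan form for the same purpose. \citet{roth} also uses Perron--Frobenius to describe the spectrum of attention on graphs. These arguments concern the dominance of one eigenvalue, which the present theorem does not require.

\textbf{Stochastic Matrices:} The two facts we use are classical. A Markov matrix conserves total mass and does not increase the $\ell_1$ norm. Their consequences for eigenvalues and eigenvectors are equally standard (see \citealp{levin}, Chapters 4 and 12). We claim no novelty for these facts. Our contribution is to observe that they come from a single sum and already give the whole theorem. Projection onto matrices with prescribed row and column sums is also well understood; \citet{bauschke} give general formulas and trace them to Romero, to Khoury, and to Glunt, Hayden and Reams. The row-sum projection used below appears in \citet{bastos}, as does the choice of the identity as a test matrix.

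\section{Preliminaries and Problem Definition}\label{prelims}
\textbf{Graph Fourier Transform:} Consider an undirected graph on $n$ nodes with non-negative weight matrix $A$ and degree matrix $D$. Its Laplacian $L$ may be the combinatorial one, $D-A$, or, if all degrees are positive, the normalized one, $I-D^{-1/2}AD^{-1/2}$. Let $U=[u_0,\dots,u_{n-1}]$ be an orthonormal eigenbasis of $L$, ordered by increasing eigenvalue. The eigenvalues are called frequencies. We write $\one$ for the all-ones vector and $\one_S$ for the indicator of a set $S$.

Since $x^T(D-A)x=\sum_{i<j}A_{ij}(x_i-x_j)^2$, the frequency zero occurs once for each connected component $S$. As in \citet{bastos}, the corresponding basis vector is $\one_S$ scaled to unit length. For the normalized Laplacian it is $D^{1/2}\one_S$, scaled likewise. The main proof uses only that \emph{the entries of these vectors have nonzero sum}.

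\textbf{Spectral Filters:} A frequency response is any real diagonal matrix $F=\mathrm{diag}(f_0,\dots,f_{n-1})$. Its convolution support is $C_g=UFU^T$, so that
\begin{equation}\label{eq:left}
u_k^TC_g=f_k\,u_k^T\qquad\text{for every }k.
\end{equation}

\textbf{Attention Maps:} Let $\cR$ be the set of real $n\times n$ matrices whose rows sum to $1$. Let $\cS\subseteq\cR$ be the stochastic matrices, those that also have non-negative entries. Fix a head dimension $d\ge2$, and let $\cT\subseteq\cS$ consist of the row-wise softmax matrices
\[
\mathrm{softmax}\big(QK^T/\sqrt d\big),\qquad Q,K\in\mathbb{R}^{n\times d},
\]
together with their limits. We include limits because \citet{bastos} count $I$ as an attention map. This changes no infimum, and it strengthens the necessary conditions proved below. Property \ref{prop:finite} settles what happens without limits.

\textbf{Problem definition:} The error between a matrix $C_t$ and a filter is $E(C_t,C_g)=\|C_t-C_g\|_F$. For a given $F$ and a class $\mathcal X\in\{\cR,\cS,\cT\}$, put
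\[
e(\mathcal X)=\min_{C_t\in\mathcal X}E(C_t,C_g).
\]
The minimum exists because each class is closed and nonempty. We ask which responses allow zero error, and how large the error is otherwise.

\section{Theoretical Foundations}\label{theory}
We start with the main theorem of \citet{bastos}. It and the other results of this section are proved in Appendix \ref{appendix}.

\begin{theorem}\label{thm:main}
The minimum of $E(C_t,C_g)$ over all $C_t\in\cT$ and all responses $F$ is $0$. If $E(C_t,C_g)=0$ for an attention map $C_t$, or for any $C_t\in\cS$, then $|f_k|\le1$ for every $k$, and $f_k=1$ at every zero frequency.
\end{theorem}

The reason is that the filter multiplies $u_k^T$ by $f_k$, while a stochastic matrix only redistributes its entries. Redistribution cannot raise the sum of the absolute values, so $|f_k|\le1$. It cannot change the sum of the entries, so $f_k=1$ unless that sum is zero.

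The next theorem measures the error for a general response. Write $\mu_k=|f_k-1|$ for the absolute eigenvalues of $U(F-I)U^T$, and $\mu_{\min}$, $\mu_{\max}$ for the smallest and largest of them.

\begin{theorem}\label{thm:bounds}
For every response $F$,
\[
\mu_{\min}\le e(\cR)\le e(\cS)\le e(\cT)\le\Big(\sum_k\mu_k^2\Big)^{1/2},
\qquad
e(\cR)=\frac{\|(C_g-I)\one\|_2}{\sqrt n}\le\mu_{\max}.
\]
\end{theorem}

This contains every assertion of Theorem 4.2 of \citet{bastos} except $e(\cS)\le\mu_{\max}$. That assertion is false.

\begin{property}\label{prop:counter}
On every graph, the response $F=2I$ has $\mu_{\max}=1$ and $e(\cS)=e(\cT)=\sqrt n$.
\end{property}

Thus the bound $\mu_{\max}$ is valid for $\cR$, while for $\cS$ the larger bound $(\sum_k\mu_k^2)^{1/2}$ can be attained. The original derivation sets the multiplier of the non-negativity constraint to zero, and so solves the problem over $\cR$. For $F=2I$ its proposed minimizer is $2I-\frac1n\one\one^T$, whose off-diagonal entries are negative.

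Finally, the first sentence of Theorem \ref{thm:main} does require limits of softmax matrices on general graphs.

\begin{property}\label{prop:finite}
Some softmax matrix with finite scores has zero error against some filter if and only if the graph is connected and $u_0$ is constant.
\end{property}

The condition holds for all connected graphs under the combinatorial Laplacian. Under the normalized Laplacian it holds for connected graphs with equal degrees.

\textbf{Comparison with Earlier Proofs:} Table \ref{t:compare} lists the steps that are removed from the original argument.

\begin{table}[h]
\centering\small
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.27\textwidth}}
\toprule
Step & \citet{bastos} & This paper\\
\midrule
Using $E=0$ & Lemma on the optimal $F$, by differentiation & Equation \eqref{eq:left}\\
Bound on $f_k$ & Gershgorin's theorem & One sum\\
$f_k=1$ at frequency $0$ & Spectral expansion of $\one^TC_t\one$, orthogonality on each component, and an extremal argument using the bound on $f_k$ & The same sum, without absolute values\\
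Lower error bound & Hessian, KKT conditions and trace computation & Evaluation at one unit vector\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{t:compare}
\end{table}

There is also an evident textbook shortcut: quote the spectral radius bound for stochastic matrices, then read $f_0=1$ from $C_t\one=\one$. Its second step needs the zero-frequency vector to be constant. It therefore requires a further argument for disconnected graphs, which the original proof covers, and for the normalized Laplacian. Our saving over this shortcut is naturally smaller than over the original. The single sum replaces the quoted bound, the second step and the further argument together.

\textbf{Limitations:} Like the original theorems, these results concern one attention map. They do not restrict a full transformer with several heads, residual connections and feed-forward layers. We do not treat the separate approximation bound for FeTA \citep[Theorem 5.1]{bastos}.

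\section{Future Directions and Conclusion}\label{conclusion}
The spectral limitation of attention follows from summing one eigenvector equation. The graph enters only through the nonzero sums of its zero-frequency vectors. The softmax enters the necessary conditions only through non-negativity and unit row sums.

\textbf{What's Next?:} Two questions are left aside here. 1) The conditions of Theorem \ref{thm:main} are not sufficient. If $u_0$ is constant and $n\ge3$, the response $(1,-1,\dots,-1)$ satisfies them, but its support $\frac2n\one\one^T-I$ has negative diagonal. Which responses are realizable at a given head dimension? 2) How does the gap $e(\cT)-e(\cS)$ depend on that dimension?

\appendix
\section{Appendix}\label{appendix}

\subsection{Proof of the Main Theorem}

\noindent\textbf{Theorem \ref{thm:main}.}
\emph{The minimum of $E(C_t,C_g)$ over all $C_t\in\cT$ and all $F$ is $0$. If $E(C_t,C_g)=0$ with $C_t\in\cS$, then $|f_k|\le1$ for every $k$, and $f_k=1$ at every zero frequency.}

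\begin{proof}
Suppose $C_g=C_t=(c_{ij})$ is stochastic, and write $u=u_k$. Equation \eqref{eq:left} reads $f_ku[j]=\sum_iu[i]c_{ij}$. Taking absolute values and summing over $j$,
\begin{equation}\label{eq:sum}
|f_k|\sum_j|u[j]|
=\sum_j\Big|\sum_iu[i]\,c_{ij}\Big|
\le\sum_i|u[i]|\sum_jc_{ij}
=\sum_i|u[i]|.
\end{equation}
Hence $|f_k|\le1$. Without the absolute values, every step of \eqref{eq:sum} is an equality, so $f_k\sum_ju[j]=\sum_ju[j]$. At a zero frequency this sum is nonzero, and therefore $f_k=1$.

The value $0$ is attained at $C_t=F=I$. To see that $I\in\cT$, let the rows of $X$ be $n$ distinct unit vectors in $\mathbb R^d$ and take $Q=K=sX$. Each row of $XX^T$ has its unique maximum on the diagonal, so the softmax tends to $I$ as $s\to\infty$.
\end{proof}

\subsection{Error Bounds and Attainment}

\noindent\textbf{Theorem \ref{thm:bounds}.}
\emph{We have $\mu_{\min}\le e(\cR)\le e(\cS)\le e(\cT)\le(\sum_k\mu_k^2)^{1/2}$ and $e(\cR)=\|(C_g-I)\one\|_2/\sqrt n\le\mu_{\max}$.}

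\begin{proof}
Put $v=\one/\sqrt n$ and $r=(C_g-I)v$. A matrix $C_t$ lies in $\cR$ exactly when $C_tv=v$. For such a matrix, the Cauchy--Schwarz inequality in each row gives
\[
\|C_g-C_t\|_F\ge\|(C_g-C_t)v\|_2=\|r\|_2 .
\]
Equality holds for $C_t=C_g-rv^T$, which fixes $v$. Thus $e(\cR)=\|r\|_2=\|(F-I)U^Tv\|_2$. This lies between $\mu_{\min}$ and $\mu_{\max}$, because $U^Tv$ is a unit vector. The other inequalities follow from $I\in\cT\subseteq\cS\subseteq\cR$ and $E(I,C_g)=\|F-I\|_F=(\sum_k\mu_k^2)^{1/2}$.
\end{proof}

\noindent\textbf{Property \ref{prop:counter}.}
\emph{For $F=2I$ we have $\mu_{\max}=1$ and $e(\cS)=e(\cT)=\sqrt n$.}

\begin{proof}
Here every $\mu_k$ equals $1$, and $C_g=2I$. A stochastic matrix has $c_{ii}\le1$, so its squared error is at least $\sum_i(2-c_{ii})^2\ge n$. The matrix $I\in\cT$ attains this value.
\end{proof}

\noindent\textbf{Property \ref{prop:finite}.}
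\emph{Zero error is attainable with finite scores if and only if the graph is connected and $u_0$ is constant.}

\begin{proof}
If $u_0$ is constant, then $Q=K=0$ gives $C_t=\frac1n\one\one^T=u_0u_0^T$. This is the filter with response $(1,0,\dots,0)$.

Conversely, suppose $C_t=C_g$ has finite scores, so that all $c_{ij}>0$. Theorem \ref{thm:main} gives $C_tu_0=u_0$. The largest entry of $u_0$ is then an average of all its entries with positive weights, so $u_0$ is constant. Since $u_0$ is supported on one component, the graph is connected.
\end{proof}

\end{document}
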